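\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A fourth-power law for ideal adaptation in quantum homodyne tomography with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noisy quantum homodyne tomography with known efficiency $0<\eta<1$. An oracle who knows the sizes of the entries of the density matrix can choose, for each entry, the pattern function with the best balance between supremum norm and bias. The gain over the usual pattern functions can be exponential in the photon number. We determine the cost of imitating this oracle, up to a factor polynomial in the photon cutoff. For every state whose tail beyond the cutoff is below the noise level, an estimator computed by convex programming attains with about $m^4$ observations the oracle's risk bound for $m$ observations, with the bias term multiplied by $\sqrt m$. Both exponents are optimal: $4$ cannot be lowered, and with a smaller power of $m$ on the bias no polynomial number of observations suffices. We then consider states with $|\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}$ whose support has a condition number of growth $\exp(aM^{s/2})$ in the cutoff $M$, where $0<r<s<2$. We find the logarithmic asymptotics of the minimax risk when the support is known. Our estimator, which knows neither the support nor the parameters, attains this rate with $n$ replaced by $n^{1/4}$. On the union of the classes given by two explicit supports, no estimator does better.
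\end{abstract}

\section{Introduction}

Reconstructing the state of a light pulse from lossy homodyne measurements is a \emph{severely ill-posed inverse problem}. How severe it is depends on which entries of the density matrix are present, and this paper is about the cost of not knowing them. We first recall the notions of quantum optics that are needed; see \cite{Leonhardt,AGG} for more.

\subsection{Physical background}

A state of one mode of light is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$. We identify it with its matrix $[\rho_{j,k}]_{j,k\in\N}$ in the Fock basis of normalized Hermite functions $\psi_j$, where $j$ is the number of photons. An ideal homodyne detector at phase $\phi\in[0,\pi]$ returns a real number with density
\[
p_\rho(x|\phi)=\sum_{j,k}\rho_{j,k}\psi_j(x)\psi_k(x)e^{-i(j-k)\phi}.
\]
Integrals over $\mathbb R\times[0,\pi]$ are taken with respect to $dx\,d\phi/\pi$. There are bounded \emph{pattern functions} $G_{j,k}(x,\phi)=f_{j,k}(x)e^{i(j-k)\phi}$ such that $\rho_{j,k}=\int G_{j,k}\,p_\rho$. By \cite[Lemma 4]{ABM}, the sum of $\|f_{j,k}\|_\infty^2$ over $j+k\le N$ is $O(N^{10/3})$. Hence
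\begin{equation}\label{FN}
F_N:=\Big(\sum_{j,k<N}\|G_{j,k}\|_\infty^2\Big)^{1/2}=O(N^2).
\end{equation}

We write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert--Schmidt and trace norms, and identify vectors with diagonal matrices. The matrix units are $E_{j,k}$. The space $\cM_N$ consists of the matrices whose nonzero entries have both indices below $N$, and $X^N\in\cM_N$ is the truncation of $X$.

Let $\mathbf Q,\mathbf P$ be the two quadratures and $U(\omega)=\exp(i\omega_1\mathbf Q+i\omega_2\mathbf P)$ for $\omega\in\mathbb R^2$. The Fourier transform of the Wigner function of a trace class operator $X$ is $\widetilde W_X(\omega)=\Tr(XU(\omega))$. We use two standard facts: $U(\omega)U(\omega')$ equals $U(\omega+\omega')$ times a scalar of modulus one, and
\begin{equation}\label{parseval}
\Tr(XZ)=\frac1{2\pi}\int\widetilde W_X(-\omega)\widetilde W_Z(\omega)\,d\omega,\qquad
\|X\|_2^2=\frac1{2\pi}\int|\widetilde W_X|^2 .
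\end{equation}

\subsection{Statistical model}

We observe $n$ independent pairs $(Y_\ell,\Phi_\ell)$. The phase $\Phi_\ell$ is uniform on $[0,\pi]$, and
\[
Y_\ell=\sqrt\eta\,X_\ell+\sqrt{(1-\eta)/2}\;\xi_\ell ,
\]
where $X_\ell$ has conditional density $p_\rho(\cdot|\Phi_\ell)$ and $\xi_\ell$ is an independent standard Gaussian variable. The efficiency $\eta\in(0,1)$ is known, and $\gamma:=(1-\eta)/(4\eta)$.

The noisy data are ideal data from an attenuated state \cite{Leonhardt,KHL}. Their density is $p^\eta_\rho=p_{\cL\rho}$, where
\[
(\cL X)_{j,k}=\sum_{l\ge0}\sqrt{L_{j,j+l}L_{k,k+l}}\;X_{j+l,k+l},\qquad
L_{i,l}=\binom li\eta^i(1-\eta)^{l-i}.
\]
We extend $p_X$ and $p^\eta_X$ linearly to trace class $X$. The map $\cL$ preserves the trace, commutes with transposition and adjunction, acts separately on each diagonal, and is a bijection of $\cM_N$. On the main diagonal it is the binomial matrix $L$. In the Fourier domain,
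\begin{equation}\label{lossF}
\widetilde W_{\cL X}(\omega)=\widetilde W_X(\sqrt\eta\,\omega)e^{-(1-\eta)|\omega|^2/4},\qquad
\|\cL X\|_2^2=\frac1{2\pi\eta}\int|\widetilde W_X(\omega)|^2e^{-2\gamma|\omega|^2}d\omega .
\end{equation}
In particular $\|\cL X\|_2\le\eta^{-1/2}\|X\|_2$.

Rates of convergence will be stated on the classes of \cite{ABM,AMP}: for $C\ge1$, $B>0$ and $r>0$,
\[
\mathcal R(C,B,r)=\{\rho\text{ state}:\ |\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}\text{ for all }j,k\}.
\]

\subsection{Outline of the results}

Pattern function estimators of $\rho$ were analysed in \cite{AGG} without noise and in \cite{ABM} with noise. Minimax and adaptive estimation of the Wigner function is treated in \cite{BGA,LMP}. Alquier, Meziani and Peyr\'e \cite{AMP} removed the need to know $(C,B,r)$ when $\eta>1/2$. They threshold fixed unbiased estimators of the entries. In the manner of Donoho and Johnstone \cite{DJ}, they prove that this imitates, at a logarithmic price, an oracle who knows which entries to keep.

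That oracle makes little use of its knowledge. Once most entries are known to be small, a pattern function no longer has to cancel them and can be far smaller. For the state with $j$ photons, the required supremum norm drops from at least $\eta^{-j}$ to $1$. The natural benchmark is therefore an oracle who also chooses the pattern functions. We determine how closely it can be imitated, for every $\eta\in(0,1)$ and up to factors polynomial in the cutoff $N$.

\begin{itemize}
\item Theorem~\ref{thm1} gives an estimator that attains with about $m^4$ observations the oracle's bound for $m$ observations, with the bias term multiplied by $\sqrt m$. The only assumption is that the tail of the state beyond the cutoff is small. The bias is measured with the bound \eqref{bias} below.
\item Theorem~\ref{thm2} shows that both exponents are optimal, even for arbitrary measurements on the attenuated light. In particular the oracle with unweighted bias cannot be imitated at any polynomial price, although at $\eta=1$ it can be imitated with the same number of observations.
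\item Theorem~\ref{thm3} turns this into a statement about minimax risks on $\mathcal R(C,B,r)$, for $r<2$ and supports whose condition number has regular subexponential growth. Not knowing the support replaces $n$ by $n^{1/4}$ in the worst case.
\end{itemize}

In the Gaussian sequence model the price of adaptation is logarithmic \cite{DJ}, and it remains so in the severely ill-posed diagonal problems of \cite{Tsy}. Polynomial prices are known for linear functionals over non-nested classes \cite{CL}. D'Ariano and Paris \cite{DP} tuned pattern functions to the state by adding functions that have mean zero under every state. Our oracle has more freedom. The sparse state tomography of \cite{Sen} concerns qubit systems, where this ill-posedness is absent.

The closest results come from super-resolution. There an unknown support of size $p$ is as hard as a known support of size $2p$ in the worst case \cite{Donoho,DN}, and stable convex recovery of positive sources is studied in \cite{MC,DDP}. These results describe a support by its size, density or cluster structure. We compare with the oracle state by state, for arbitrary supports and complex off-diagonal entries. We know of no earlier sharp result of this kind for a deconvolution problem.

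Several ideas are borrowed. Projection onto confidence regions comes from \cite{AMP}. Fitting a filter by convex programming, because a good one is known to exist, is the approach of Juditsky and Nemirovski \cite{JN,Ost}. The lower confidence bound on the diagonal uses a Chebyshev--Markov--Stieltjes minorant, and products of certificates appear in \cite{MC}. Generating functions for binomial losses are used in \cite{PSW}. A small contamination that hides a low-frequency difference is used in \cite{CJ}. The ingredient that lets us compare with an arbitrary pattern function is a product inequality for $\cL$ (Lemma~\ref{product}).

Section~\ref{sec2} presents the procedure and the results, and Section~\ref{sec3} gives examples. The proofs are in the appendices.

\section{Density matrix estimation}\label{sec2}

Fix a cutoff $N\ge1$. In this section matrix indices range over $\{0,\dots,N-1\}$, except where infinite supports are defined.

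\subsection{Ideal pattern functions}

For a bounded measurable $h:\mathbb R\times[0,\pi]\to\mathbb C$, put $h_{u,v}=\int h\,p^\eta_{E_{u,v}}$. Then $|h_{u,v}|\le\|h\|_\infty$, and $\mathbb E_\rho h(Y,\Phi)=\sum h_{u,v}\rho_{u,v}$ for states in $\cM_N$. We call $h$ a \emph{pattern function for $(j,k)$} if $h_{j,k}=1$. Its bias as an estimator of $\rho_{j,k}$ is then at most
\begin{equation}\label{bias}
b(h)=\sum_{(u,v)\ne(j,k)}|h_{u,v}|\,\bar\rho_{u,v},\qquad
\bar\rho_{u,v}=\begin{cases}|\rho_{u,v}|&\text{if }u\ne v,\\ \max_{v'}|\rho_{u,v'}|&\text{if }u=v.\end{cases}
\end{equation}
Thus each photon number is given the size of the largest entry of its row. The array $\bar\rho$ has the same zeros as $\rho^N$, and equals $\rho^N$ when $\rho$ is diagonal.

\begin{dfn}
For $m>0$ and $\beta\ge0$, the ideal thresholds and the ideal risk are
\[
t_{j,k}=\inf_{h:\,h_{j,k}=1}\Big\{\frac{\|h\|_\infty}{\sqrt m}+m^\beta\,b(h)\Big\},\qquad
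R_\beta(\rho,m)=\sum_{j,k<N}\min\{|\rho_{j,k}|^2,\ t_{j,k}^2\}.
\]
\end{dfn}

An oracle who knows the moduli of the entries estimates each of them either by zero or by the empirical mean of the best $h$. With $m$ observations it guarantees the risk $R_0(\rho,m)$ on $\cM_N$. Taking $\beta>0$ penalizes its bias, and has no effect on pattern functions with $b(h)=0$. The oracle of \cite{AMP} is restricted, for each entry, to one $h$ that is unbiased for every state.

\subsection{Estimation procedure}

For $w\in\mathbb C^N$, the \emph{filter} $g=L^\top w$ is the diagonal matrix with entries $g_l=\sum_iL_{i,l}w_i$. Let $X^{[d]}$ be the matrix that keeps only the entries $X_{u,u+d}$ of $X$. Given a tolerance $\varepsilon\in(0,1)$, set
\begin{gather}
m=\Big(\frac n{\log(4N^2/\varepsilon)}\Big)^{1/4},\qquad \delta=\frac{2F_N+\eta^{-1/2}}{m^2},\label{defm}\\
c_\eta=(2\gamma)^{-1/2}\eta^{-3/4},\qquad \tau=2c_\eta\sqrt{Nm\delta}+(\eta m)^{-1/2}.\nonumber
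\end{gather}

\begin{enumerate}
\item Compute $\hat Z_{j,k}=n^{-1}\sum_\ell G_{j,k}(Y_\ell,\Phi_\ell)$, which estimates $(\cL\rho)_{j,k}$, and form
\[
\cD=\{X\in\cM_N:\ X\ge0,\ \Tr X\le1,\ \|\cL X-\hat Z\|_2\le\delta\}.
\]
If $\cD$ is empty, return $\tilde\rho=0$. Otherwise let $\hat\rho$ be its point of least norm.
\item For each $j$, let $\underline\rho_j=\min_{X\in\cD}X_{j,j}$.
\item Write each pair of distinct indices as $(j,k)$ with $\underline\rho_j\ge\underline\rho_k$, with ties broken by $j<k$. Let $D_{j,k}$ be the set of $z\in\mathbb C$ for which some filter $g=L^\top w$ satisfies
\[
g_j=1,\qquad \|w\|_2\le\sqrt{Nm},\qquad \big\|\cL\big(g\hat\rho^{[k-j]}-zE_{j,k}\big)\big\|_2\le\tau .
\]
This set is compact and convex. Let $z_{j,k}$ be its point of least modulus, or $0$ if it is empty.
\item Let $\check\rho$ be the Hermitian matrix with $\check\rho_{j,j}=\underline\rho_j$ and with $\check\rho_{j,k}$ the projection of $z_{j,k}$ onto the disc $\{|z|\le\underline\rho_j\}$. The estimator $\tilde\rho$ is the projection of $\check\rho$ onto $\cD$.
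\end{enumerate}

Step 3 looks for a filter that removes every entry of a diagonal except one. If $D_{j,k}$ were a disc, taking its point of least modulus would be soft thresholding. The whole procedure consists of $O(N^2)$ convex programs in $O(N^2)$ variables.

\subsection{Main results}

\begin{theorem}\label{thm1}
Let $0<\eta<1$, and let $\rho$ be any state with $\|\rho-\rho^N\|_2\le n^{-1/2}$. With $m$ as in \eqref{defm} and with probability at least $1-\varepsilon$,
\[
\|\tilde\rho-\rho\|_2^2\le\mathcal C\,N^{10}R_{1/2}(\rho,m)+\|\rho-\rho^N\|_2^2 ,
\]
where $\mathcal C$ depends only on $\eta$.
\end{theorem}

The proof is given in Appendix~\ref{appA}. On $\mathcal R(C,B,r)$ the tail condition holds with $N$ a power of $\log n$, so the factor $N^{10}$, which we have not optimized, is polylogarithmic.

Neither this inequality nor that of \cite{AMP} contains the other. Ours uses the best pattern functions with about $n^{1/4}$ observations, and theirs uses fixed ones with $n$ observations. The next theorem shows that the loss in sample size is unavoidable.

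\begin{dfn}
A pair $(\alpha,\beta)$ with $\alpha\ge1$ and $\beta\ge0$ is \emph{attainable} if there is $c>0$ with the following property. For all $n,N\ge1$, some estimator $\rho^*$ based on $n$ observations satisfies, for every state $\rho\in\cM_N$,
\[
\mathbb P_\rho\Big(\|\rho^*-\rho\|_2^2\le cN^c\,R_\beta(\rho,n^{1/\alpha})\Big)\ge\frac34 .
\]
\end{dfn}

\begin{theorem}\label{thm2}
Let $0<\eta<1$. The pair $(\alpha,\beta)$ is attainable if and only if $\alpha\ge4$ and $\beta\ge1/2$. These conditions remain necessary if $\rho$ is known to be diagonal and the estimator may use any joint measurement of $(\cL\rho)^{\otimes n}$.
\end{theorem}

The proof is given in Appendix~\ref{appB}. At $\eta=1$ the pair $(1,0)$ is attainable, by \cite[Proposition 2.1]{AMP}, the bound \eqref{FN} and the fact that $t_{j,k}\ge m^{-1/2}$. Any fixed amount of loss therefore changes the price of adaptation.

The ideal risk is defined through a particular family of estimators. We now compare with all estimators that know where $\rho$ vanishes.

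\begin{dfn}
A \emph{support} is a symmetric set $I\subset\N^2$ that contains $(0,0)$, and contains $(j,j)$ whenever it contains $(j,k)$. Its \emph{condition number} at cutoff $M$ is
\[
K_I(M)=\sup\big\{\|X\|_2^2/\|\cL X\|_2^2:\ 0\ne X\in\cM_M,\ X\text{ vanishes outside }I\big\}.
\]
We call $I$ \emph{$(a,s)$-regular} if $\log K_I(M)\sim aM^{s/2}$ as $M\to\infty$. The class $\mathcal R_I$ consists of the states of $\mathcal R(C,B,r)$ that vanish outside $I$.
\end{dfn}

\begin{theorem}\label{thm3}
Let $0<\eta<1$, $C\ge1$, $B>0$, $a>0$ and $0<r<s<2$. Put
\[
\varphi(n)=2^{1+r/2}B\Big(\frac{\log n}a\Big)^{r/s}.
\]
\begin{enumerate}
\item[(i)] For every $(a,s)$-regular support $I$,
\[
\inf_{\rho^*}\sup_{\rho\in\mathcal R_I}\mathbb E_\rho\|\rho^*-\rho\|_2^2=\exp\{-(1+o(1))\varphi(n)\}.
\]
\item[(ii)] Take $N=\lceil(\log n)^{\log\log n}\rceil$ and $\varepsilon=1/n$, so that $\tilde\rho$ depends on none of $I,a,s,C,B,r$. For every $(a,s)$-regular support $I$,
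\[
\sup_{\rho\in\mathcal R_I}\mathbb E_\rho\|\tilde\rho-\rho\|_2^2\le\exp\{-(1+o(1))\varphi(n^{1/4})\}.
\]
\item[(iii)] There are two diagonal $(a,s)$-regular supports $I_0,I_1$ such that
\[
\inf_{\rho^*}\sup_{\rho\in\mathcal R_{I_0}\cup\mathcal R_{I_1}}\mathbb E_\rho\|\rho^*-\rho\|_2^2=\exp\{-(1+o(1))\varphi(n^{1/4})\}.
\]
The lower bound holds for any joint measurement of $(\cL\rho)^{\otimes n}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{appC}. The bounds of \cite{ABM,AMP} for $r<2$ are of the form $\exp\{-c(\log n)^{r/2}\}$, whatever the support. Since $r/s>r/2$, the rate in (ii) is faster, and it holds also for $\eta\le1/2$. By (i) and (iii), the one bit that says whether the support is $I_0$ or $I_1$ is worth as much as raising the sample size to the fourth power. The theorem does not cover $s\le r$ or $s=2$.

\section{Examples}\label{sec3}

\paragraph{Number states.} For $\rho=E_{j,j}$, the constant $h=1$ is a pattern function for $(j,j)$ with $b(h)=0$, so $R_\beta(\rho,m)\le1/m$. By Theorem~\ref{thm1} with $N=j+1$, a number of observations polynomial in $j$ gives any fixed accuracy. In contrast, a function $h$ that is unbiased for $\rho_{j,j}$ on all of $\cM_{j+1}$ has $\|h\|_\infty\ge\eta^{-j}$. Indeed, for $X=\cL^{-1}E_{j,j}$ the function $p^\eta_X$ is a probability density, and $X_{j,j}=\eta^{-j}$.

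\paragraph{Arbitrary finite supports.} Let $\rho\in\cM_N$ vanish outside a support $I$, and let $K=K_I(N)$. If $I$ is known, least squares applied to $\hat Z$ has squared error at most $K\delta^2$ with probability $1-\varepsilon$. This is $O(N^4K/n)$ up to a logarithm. Lemma~\ref{dual} gives $R_{1/2}(\rho,m)=O(N^6K/m)$. So $\tilde\rho$ reaches any fixed accuracy with $K^4$ observations, up to polynomial factors in $N$, whatever the shape of $I$.

\paragraph{Equally spaced photon numbers.} This example explains the exponent, and Lemma~\ref{comb} makes it precise. Near photon number $k$, the losses damp a slow oscillation $e^{i\omega l}$ of the diagonal by about $\exp(-2\gamma k\omega^2)$. Weights on a known progression of step $q$ are determined by the frequencies $|\omega|\le\pi/q$. Two shifted progressions with smooth weights first differ at the frequency $2\pi/q$. Doubling the frequency raises the damping factor to the fourth power.

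\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

In this appendix, $\lesssim$ hides constants that depend only on $\eta$.

\subsection{Some preliminary results}

\begin{lemma}\label{dual}
\begin{enumerate}
\item[(a)] For bounded $h$ and $X\in\cM_N$, we have $|\sum h_{u,v}X_{u,v}|\le\sqrt N\,\|h\|_\infty\|\cL X\|_2$. Moreover $(h_{l,l})_{l<N}$ is a filter $L^\top w$ with $\|w\|_2\le\sqrt N\,\|h\|_\infty$.
\item[(b)] Let $(j,k)\in I\subset\{0,\dots,N-1\}^2$ and $\mu\ge0$. Suppose that
\[
|X_{j,k}|^2\le\kappa^2\big(\|\cL X\|_2^2+\mu^2\|X\|_2^2\big)
\]
for all $X$ vanishing outside $I$. Then there is $h$ with $\|h\|_\infty\le F_N\kappa$ and
\[
|h_{j,k}-1|^2+\sum_{(u,v)\in I\setminus\{(j,k)\}}|h_{u,v}|^2\le\mu^2\kappa^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum equals $\int h\,p_{\cL X}$, and $\int|p_Z|\le\|Z\|_1\le\sqrt N\|Z\|_2$ for $Z\in\cM_N$. For the second claim take $w_i=\int h\,p_{E_{i,i}}$.

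(b) Apply the Riesz theorem on the space of pairs $(\cL X,\mu X)$. It gives $A,A'\in\cM_N$ with $\|A\|_2^2+\|A'\|_2^2\le\kappa^2$ and
\[
X_{j,k}=\sum A_{u,v}(\cL X)_{u,v}+\mu\sum A'_{u,v}X_{u,v}
\]
for all $X$ vanishing outside $I$. Take $h=\sum A_{u,v}G_{u,v}$.
\end{proof}

The next lemma says that a matrix that is nearly invisible after the losses remains so after filtering.

\begin{lemma}[Product inequality]\label{product}
Let $\eta'\in(0,1)$, let $\gamma',\cL',L'$ be the corresponding objects, and put $\theta=\gamma'/(\gamma+\gamma')$. Let $w$ be finitely supported and $g=L'^{\top}w$. For all $N$ and all $X\in\cM_N$,
\[
\|\cL(gX)\|_2\le c_{\eta,\eta'}\,\|w\|_2\,\|\cL X\|_2^{\theta}\,\|X\|_2^{1-\theta},\qquad
c_{\eta,\eta'}^2=\frac{(\gamma+\gamma')\,\eta^{\theta-1}}{4\gamma'^2\eta'} .
\]
For $\eta'=\eta$ we have $\theta=1/2$ and $c_{\eta,\eta}=c_\eta$.
\end{lemma}

\begin{proof}
For trace class $Z$, equations \eqref{parseval} and \eqref{lossF} give
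\[
\Tr(gZ)=\Tr(w\,\cL'Z)=\frac1{2\pi}\int A(\omega')e^{-\gamma'|\omega'|^2}\widetilde W_Z(\omega')\,d\omega',
\]
where $A(\omega')=\widetilde W_w(-\omega'/\sqrt{\eta'})/\eta'$. Note that $\int|A|^2=2\pi\|w\|_2^2/\eta'$. Taking $Z=XU(\omega)$ yields
\[
|\widetilde W_{gX}(\omega)|\le\frac1{2\pi}\int|A(\omega')|\,e^{-\gamma'|\omega'|^2}\,|\widetilde W_X(\omega+\omega')|\,d\omega'.
\]
Multiply by $e^{-\gamma|\omega|^2}$ and use the identity
\[
\gamma|\omega|^2+\gamma'|\omega'|^2=\theta\gamma|\omega+\omega'|^2+\frac{|\gamma\omega-\gamma'\omega'|^2}{\gamma+\gamma'} .
\]
The integral of $\exp\{-2|\gamma\omega-\gamma'\omega'|^2/(\gamma+\gamma')\}$ over $\omega'$ is $\pi(\gamma+\gamma')/(2\gamma'^2)$. By the Cauchy--Schwarz inequality,
\[
e^{-2\gamma|\omega|^2}|\widetilde W_{gX}(\omega)|^2\le\frac{\gamma+\gamma'}{8\pi\gamma'^2}\int|A(\omega')|^2e^{-2\theta\gamma|\omega+\omega'|^2}|\widetilde W_X(\omega+\omega')|^2d\omega'.
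\]
Integrating over $\omega$ and using \eqref{lossF},
\[
\eta\,\|\cL(gX)\|_2^2\le\frac{\gamma+\gamma'}{4\gamma'^2\eta'}\,\|w\|_2^2\cdot\frac1{2\pi}\int e^{-2\theta\gamma|\omega|^2}|\widetilde W_X(\omega)|^2d\omega .
\]
By H\"older's inequality, the last factor is at most $(\eta\|\cL X\|_2^2)^\theta\|X\|_2^{2-2\theta}$.
\end{proof}

\begin{lemma}\label{event}
Under the assumption of Theorem~\ref{thm1}, the event $\Omega=\{\rho^N\in\cD\}$ has probability at least $1-\varepsilon$. On $\Omega$, every $X\in\cD$ satisfies $\|X-\rho^N\|_2\le2$ and $\|\cL(X-\rho^N)\|_2\le2\delta$.
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to the real and imaginary parts. For each entry,
\[
\mathbb P\big(|\hat Z_{j,k}-(\cL\rho)_{j,k}|\ge2\|G_{j,k}\|_\infty m^{-2}\big)\le4e^{-n/m^4}=\varepsilon/N^2 .
\]
So $\|\hat Z-(\cL\rho)^N\|_2\le2F_Nm^{-2}$ with probability at least $1-\varepsilon$. Also
\[
\|(\cL\rho)^N-\cL\rho^N\|_2\le\|\cL(\rho-\rho^N)\|_2\le(\eta n)^{-1/2}\le\eta^{-1/2}m^{-2}.
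\]
Since $\rho^N\ge0$ and $\Tr\rho^N\le1$, this proves the first claim. The second follows from the triangle inequality.
\end{proof}

From now on we work on $\Omega$, and the thresholds $t_{j,k}$ are those with $\beta=1/2$. By \eqref{FN}, $\delta\lesssim N^2m^{-2}$ and $\tau\lesssim N^{3/2}m^{-1/2}$.

\begin{lemma}\label{diag}
For every $j<N$, we have $0\le\rho_{j,j}-\underline\rho_j\lesssim N^4\min\{\rho_{j,j},t_{j,j}\}$.
\end{lemma}

\begin{proof}
Clearly $0\le\underline\rho_j\le\rho_{j,j}\le1$. It therefore suffices to prove $\rho_{j,j}-\underline\rho_j\lesssim N^4t_{j,j}^2$.

Let $h$ be a pattern function for $(j,j)$, and put $t=m^{-1/2}\|h\|_\infty+m^{1/2}b(h)$. Let $g=(h_{l,l})_l=L^\top w$ as in Lemma~\ref{dual}(a), and let $P_l=1-(l-j)^2$. Then $|g_l|^2P_l$ equals $1$ at $l=j$ and is nonpositive elsewhere. Take $X\in\cD$ and let $x$ be the diagonal of $X-\rho^N$. Since $X_{l,l}\ge0$,
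\begin{equation}\label{minorant}
X_{j,j}\ge\sum_l|g_l|^2P_lX_{l,l}=\rho_{j,j}+\sum_{l\ne j}|g_l|^2P_l\,\rho_{l,l}+\sum_l|g_l|^2P_l\,x_l .
\end{equation}
The first sum on the right has modulus at most $N^2\|h\|_\infty b(h)\le N^2t^2$.

The second sum equals $\sum_i\bar w_i\,(L(gPx))_i$. If $x'_l=lx_l$, a direct computation gives
\[
(Lx')_i=i\,(Lx)_i+\frac{1-\eta}\eta\,(i+1)(Lx)_{i+1}.
\]
Hence $\|L(Px)\|_2\lesssim N^2\|Lx\|_2\le2N^2\delta$, while $\|Px\|_2\le2N^2$. By Lemma~\ref{product}, the second sum has modulus
\[
\lesssim\|w\|_2^2\,N^2\sqrt\delta\lesssim N^4\|h\|_\infty^2/m\le N^4t^2 .
\]
Insert both bounds in \eqref{minorant}, and take the infimum over $X$ and $h$.
\end{proof}

\begin{lemma}\label{offdiag}
Let $(j,k)$ be a pair from step 3 with $t_{j,j}<1$. Then
\[
|z_{j,k}-\rho_{j,k}|\lesssim N^2\min\{|\rho_{j,k}|,t_{j,k}\}.
\]
\end{lemma}

\begin{proof}
Put $d=k-j$, and write $\rho^{[d]}$ for $(\rho^N)^{[d]}$. Since $\cL$ acts separately on each diagonal, Lemmas~\ref{product} and~\ref{event} show that every filter with $\|w\|_2\le\sqrt{Nm}$ satisfies
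\begin{equation}\label{uniform}
\|\cL(g\hat\rho^{[d]}-g\rho^{[d]})\|_2\le2c_\eta\sqrt{Nm\delta}\le\tau .
\end{equation}

We first show that $\rho_{j,k}\in D_{j,k}$. As $t_{j,j}<1$, there is a pattern function $h$ for $(j,j)$ with $\|h\|_\infty\le\sqrt m$ and $b(h)\le m^{-1/2}$. The filter $g=(h_{l,l})_l$ has $g_j=1$ and $\|w\|_2\le\sqrt{Nm}$. Since $|\rho_{l,l+d}|\le\bar\rho_{l,l}$,
\[
\|g\rho^{[d]}-\rho_{j,k}E_{j,k}\|_2\le b(h)\le m^{-1/2}.
\]
With the first inequality in \eqref{uniform} and $\|\cL X\|_2\le\eta^{-1/2}\|X\|_2$, this gives $\rho_{j,k}\in D_{j,k}$. The point $z_{j,k}$ is the projection of $0$ onto this convex set, so $|z_{j,k}-\rho_{j,k}|\le|\rho_{j,k}|$.

Now let $g$ be a filter that witnesses $z_{j,k}\in D_{j,k}$, and put $Z=g\rho^{[d]}-z_{j,k}E_{j,k}$. By \eqref{uniform}, $\|\cL Z\|_2\le2\tau$. Also $|g_l|\le\|w\|_2\le\sqrt{Nm}$ for all $l$. For any pattern function $h$ for $(j,k)$,
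\[
\sum h_{u,v}Z_{u,v}=\rho_{j,k}-z_{j,k}+\sum_{u\ne j}h_{u,u+d}\,g_u\,\rho_{u,u+d}.
\]
Lemma~\ref{dual}(a) therefore gives
\[
|z_{j,k}-\rho_{j,k}|\le2\sqrt N\,\tau\|h\|_\infty+\sqrt{Nm}\,b(h)\lesssim N^2\big(m^{-1/2}\|h\|_\infty+m^{1/2}b(h)\big).
\]
Take the infimum over $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Put $e=\max_j\min\{\rho_{j,j},t_{j,j}\}$ and $e'=\max_j(\rho_{j,j}-\underline\rho_j)$. Then $e^2\le R_{1/2}(\rho,m)$, and $e'\lesssim N^4e$ by Lemma~\ref{diag}. The diagonal entries of $\check\rho$ have error at most $e'$.

Let $(j,k)$ be a pair from step 3. Positivity of $\rho$ gives
\[
|\rho_{j,k}|\le\max\{\rho_{j,j},\rho_{k,k}\}\le\underline\rho_j+e'.
\]
So $\rho_{j,k}$ lies within $e'$ of the disc used in step 4. There are two cases.

If $t_{j,j}<1$, we use Lemma~\ref{offdiag} and the fact that a projection is a contraction:
\[
|\check\rho_{j,k}-\rho_{j,k}|\le|z_{j,k}-\rho_{j,k}|+e'\lesssim N^2\min\{|\rho_{j,k}|,t_{j,k}\}+e'.
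\]
If $t_{j,j}\ge1$, then $\underline\rho_j\le\rho_{j,j}\le e$, and $|\check\rho_{j,k}-\rho_{j,k}|\le2\underline\rho_j+e'\le2e+e'$.

Summing the squares gives $\|\check\rho-\rho^N\|_2^2\lesssim N^{10}R_{1/2}(\rho,m)$. The projection onto $\cD$ does not increase the distance to $\rho^N\in\cD$. Finally $\rho-\rho^N$ is orthogonal to $\cM_N$. \hfill$\Box$

\section{Proof of Theorem \ref{thm2}}\label{appB}

\paragraph{a) Sufficiency.} Let $\alpha\ge4$ and $\beta\ge1/2$. Apply Theorem~\ref{thm1} with $\varepsilon=1/4$ to the first $\lceil n^{4/\alpha}\rceil$ observations. The resulting $m$ lies between $n^{1/\alpha}(\log 16N^2)^{-1/4}$ and $2n^{1/\alpha}$. Hence
\[
R_{1/2}(\rho,m)=O(N)\,R_{1/2}(\rho,n^{1/\alpha})\le O(N)\,R_\beta(\rho,n^{1/\alpha}).
\]

For necessity, suppose that $(\alpha,\beta)$ is attainable with constant $c$. We let an integer $k$ tend to infinity, take $N=2k$, and construct $n$ and diagonal states $\rho_0,\rho_1\in\cM_N$ such that
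\begin{equation}\label{twopoint}
\begin{gathered}
N^cR_\beta(\rho_i,n^{1/\alpha})=o(\|\rho_0-\rho_1\|_2^2)\quad(i=0,1),\\
\|(L\rho_0)^{\otimes n}-(L\rho_1)^{\otimes n}\|_1\to0 .
\end{gathered}
\end{equation}
By the first condition, the estimator would give a test between $\rho_0$ and $\rho_1$ with both errors at most $1/4$. The second excludes this for every measurement.

\paragraph{b) Necessity of $\alpha\ge4$.} Suppose $\alpha<\alpha'<4$. Use Lemma~\ref{comb} with $q=\lceil k^{1/4}\rceil$, so that $\Lambda\asymp\sqrt k$. Take $\rho_i=\mu_i$ and $n=\lceil e^{\alpha'\Lambda}\rceil$.

By Lemma~\ref{comb}(a) and Lemma~\ref{dual}(b) with $\mu=0$, each nonzero entry of $\rho_i$ has a pattern function with $b(h)=0$ and $\|h\|_\infty\le e^{(1/2+o(1))\Lambda}$. So
\[
R_\beta(\rho_i,n^{1/\alpha})\le e^{(1-\alpha'/\alpha+o(1))\Lambda}.
\]
The two states have disjoint supports, so $\|\rho_0-\rho_1\|_2^2\ge1/N$. By Lemma~\ref{comb}(b), $nH^2(L\rho_0,L\rho_1)\to0$, where $H$ is the Hellinger distance. This proves \eqref{twopoint}.

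\paragraph{c) Necessity of $\beta\ge1/2$.} Suppose $\beta<1/2$, and put $\xi=(1/2-\beta)/3\le1/6$. Fix integers $p$ and $\ell$ with
\[
p\xi>c+6,\qquad \xi\ell>\alpha p(1+\xi).
\]
Take $n=\lceil k^{\alpha p(1+\xi)}\rceil$ and $d=\lceil k^{1/2-\xi}\rceil$. Here $\lesssim$ hides constants independent of $k$.

Identify a vector with its generating polynomial. The norm $\|\cdot\|_1$ is then submultiplicative, and $L$ is the substitution $z\mapsto1-\eta+\eta z$, which is multiplicative and does not increase $\|\cdot\|_1$. Define
\begin{gather*}
x(z)=2z^k\Big(\frac{1-z}2\Big)^{2p-1},\qquad V(z)=\Big(\frac{1+z+\dots+z^{d-1}}d\Big)^{2p-1},\\
x'=x\,(1-V)^\ell .
\end{gather*}
The positive and negative parts of $x$ are probability vectors $\mu_0,\mu_1$, carried by $T_i=\{k+i,k+i+2,\dots,k+i+2p-2\}$.

We have $\|xV\|_1=2d^{1-2p}$ and $x-x'=xV\sum_{j<\ell}(1-V)^j$. Therefore
\[
\|x-x'\|_1\lesssim\Delta:=k^{-(1/2-\xi)(2p-1)} .
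\]
Since $x'(1)=0$, the positive and negative parts of $x'$ have the same mass $1+O(\Delta)$. Normalize them to obtain states $\rho_0,\rho_1$, which lie in $\cM_N$ for large $k$. Then $\|\rho_i-\mu_i\|_1\lesssim\Delta$ and $\|\rho_0-\rho_1\|_2\gtrsim1$.

\emph{The states are indistinguishable.} The coefficients of $(1-V)/(1-z)$ are nonnegative and sum to $V'(1)\le pd$. A binomial law is unimodal and its largest mass is of order one over its standard deviation, so
\[
\big\|(1-\eta+\eta z)^{\lfloor k/\ell\rfloor}(1-z)\big\|_1\lesssim k^{-1/2}.
\]
Consequently $\|Lx'\|_1\lesssim d^\ell\,\|L(z^k(1-z)^\ell)\|_1\lesssim(d/\sqrt k)^\ell\lesssim k^{-\xi\ell}=o(1/n)$. This is the second condition in \eqref{twopoint}.

\emph{Their ideal risks are small.} A vector $y$ carried by $T_i$ has the form $z^{k+i}Q(z^2)$ with $\deg Q<p$. At the points $z_j=1-\eta+\eta\exp(\sqrt{-1}\,j/\sqrt k)$, $1\le j\le p$, we have
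\[
|y(z_j)|\le\|Ly\|_1,\qquad |z_j|^{k+1}\gtrsim1,\qquad |z_j^2-z_{j'}^2|\gtrsim k^{-1/2}\quad(j\ne j').
\]
Lagrange interpolation gives $\|y\|_1\lesssim k^{(p-1)/2}\|Ly\|_1\lesssim k^{p/2}\|Ly\|_2$.

By Lemma~\ref{dual}(b), each $j\in T_i$ has a pattern function with $\|h\|_\infty\lesssim k^{p/2+2}$ and $h_{l,l}=0$ for the other $l\in T_i$. Under $\rho_i$ its bias bound is $b(h)\lesssim\|h\|_\infty\Delta$. With $m=n^{1/\alpha}\asymp k^{p(1+\xi)}$,
\[
t_{j,j}\lesssim k^{p/2+2}\big(k^{-p(1+\xi)/2}+k^{\beta p(1+\xi)}\Delta\big)\lesssim k^{3-p\xi/2},
\]
because $\beta(1+\xi)-1/2+2\xi\le-\xi/2$. The entries outside $T_i$ contribute $O(\Delta^2)$ to the ideal risk, and $\Delta\le k^{3-p\xi/2}$. Thus $R_\beta(\rho_i,m)\lesssim k^{6-p\xi}=o(N^{-c})$, which completes \eqref{twopoint}. \hfill$\Box$

\section{Proof of Theorem \ref{thm3}}\label{appC}

Put $M(x)=(a^{-1}\log x)^{2/s}$, so that $\varphi(x)=2B(2M(x))^{r/2}$. Since $r<s<2$,
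\[
M(x)/\log x\to\infty,\qquad \varphi(x)=o(\log x).
\]
Fix $\epsilon\in(0,1/2)$. It is sent to $0$ at the end of each part.

\paragraph{a) The upper bounds in (i) and (ii).} Let $I$ be $(a,s)$-regular and let $N$ be as in (ii). Let $m=n$ for (i), and let $m=n^{1/4+o(1)}$ be given by \eqref{defm} for (ii). Put $M_1=(1-2\epsilon)M(m)$ and $M_2=\lfloor(1-\epsilon)M(m)\rfloor$. For large $n$ we have $M_2<N=m^{o(1)}$, and uniformly on $\mathcal R(C,B,r)$,
\[
\|\rho-\rho^N\|_1\le\sum_{\max(j,k)\ge N}|\rho_{j,k}|\le1/n .
\]

\emph{The entries beyond $M_1$.} The quantity $\|\cL E_{j,k}\|_2^2=\sum_lL_{j-l,j}L_{k-l,k}$ is the probability that two independent binomial variables, with parameters $(j,1-\eta)$ and $(k,1-\eta)$, coincide. For $(j,k)\in I$ with $j>k$, Hoeffding's inequality gives
\[
\log K_I(j+1)\ge\frac{2(1-\eta)^2(j-k)^2}{j+k}.
\]
Since $s<2$, this forces $j-k=o(j)$ on $I$. Hence, uniformly on $\mathcal R_I$,
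\begin{equation}\label{tail}
\sum_{\max(j,k)\ge M_1}|\rho_{j,k}|^2\le\exp\{-(1+o(1))\,2B(2M_1)^{r/2}\}.
\end{equation}

\emph{The entries below $M_1$.} Choose $c\in(0,1/4)$ such that $K_I(M_2)\le m^{1-4c}$ for large $n$. We claim that each $(j,k)\in I$ with $j,k<M_1$ has a pattern function $h$ such that
\begin{equation}\label{goodh}
\|h\|_\infty\le m^{1/2-c},\qquad b(h)\le m^{-1/2-c}\quad\text{for all }\rho\in\mathcal R_I .
\end{equation}

Choose $\eta'$ so that $\theta=1-c/2$ in Lemma~\ref{product}. Let $w$ be the indicator of the integers in $[0,\eta'(1-3\epsilon/2)M(m)]$, and let $g=L'^\top w$. Then $\|w\|_2=m^{o(1)}$. By Hoeffding's inequality and $M(m)/\log m\to\infty$, for large $n$,
\[
g_l\ge1/2\quad(l<M_1),\qquad 0\le g_l\le1/m\quad(l\ge M_2).
\]
Let $X\in\cM_N$ vanish outside $I$. By transposition we may assume $j\ge k$. Put $Z=gX^{[k-j]}$. This matrix is lower triangular, so $\|Z-Z^{M_2}\|_2\le\|X\|_2/m$. By Lemma~\ref{product},
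\begin{align*}
|X_{j,k}|&\le2\|Z^{M_2}\|_2\le2m^{1/2-2c}\big(\|\cL Z\|_2+\eta^{-1/2}\|X\|_2/m\big)\\
&\le m^{1/2-2c+o(1)}\big(\|\cL X\|_2^\theta\|X\|_2^{1-\theta}+\|X\|_2/m\big)\\
&\le m^{1/2-3c/2+o(1)}\big(\|\cL X\|_2+\|X\|_2/m\big).
\end{align*}
Apply Lemma~\ref{dual}(b) with $\mu=1/m$, and divide the resulting function by $h_{j,k}=1+o(1)$. Since $\bar\rho\le1$ vanishes outside $I$ and $N=m^{o(1)}$, we obtain \eqref{goodh}.

For (i), estimate these entries by the empirical means of their pattern functions, and all other entries by $0$. The part of $\rho$ outside $\cM_N$ adds at most $\|h\|_\infty/n$ to each bias. The risk is therefore at most $O(N^2n^{-2c})$ plus \eqref{tail}.

For (ii), the bounds \eqref{goodh} give $t_{j,k}\le2m^{-c}$ when $\beta=1/2$. So $R_{1/2}(\rho,m)$ is at most $4N^2m^{-2c}$ plus \eqref{tail}. Apply Theorem~\ref{thm1}, noting that the loss is always at most $4$ and that $\log N=o(\varphi(n))$.

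In both cases \eqref{tail} dominates. Letting $\epsilon\to0$ gives the two upper bounds.

\paragraph{b) The lower bound in (i).} Let $M=\lceil(1+\epsilon)M(n)\rceil$. For some $c>0$ and all large $n$, we have $K_I(M)\ge n^{1+2c}$. So there is $X\in\cM_M$, vanishing outside $I$, with $\|X\|_2=1$ and $\|\cL X\|_2^2\le n^{-1-2c}$.

We may take $X$ Hermitian, since both squared norms add over the Hermitian and anti-Hermitian parts. We have $|\Tr X|=|\Tr\cL X|\le\sqrt M\|\cL X\|_2$. After subtracting $(\Tr X)E_{0,0}$ and renormalizing, we may therefore assume
\[
\Tr X=0,\qquad \|X\|_2=1,\qquad \|\cL X\|_2^2\le n^{-1-c}.
\]

Regularity gives $K_I(2M')>K_I(M')$ for all large $M'$. So $I$ contains some $(l,l)$ with $4M/\eta\le l=O(M)$. Let $\Pi$ be the sum of the $E_{j,j}$ with $j<M$ and $(j,j)\in I$. Define
\begin{gather*}
\rho_\pm=\sigma_0E_{0,0}+\sigma_1E_{l,l}+\frac\sigma2(\Pi\pm X),\\
\sigma=e^{-B(2M)^{r/2}},\qquad \sigma_1=e^{-B(2l)^{r/2}}=n^{-o(1)},
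\end{gather*}
where $\sigma_0$ makes the trace one. For large $n$ these are states of $\mathcal R_I$, and $\|\rho_+-\rho_-\|_2=\sigma$. The two densities of the data differ by $\sigma p_{\cL X}$, and
\[
|p_{\cL X}(y|\phi)|\le\|\cL X\|_2\sum_{j<M}\psi_j(y)^2\le M\|\cL X\|_2 .
\]
We bound their squared Hellinger distance by splitting at $|y|=2\sqrt M$.

By the Plancherel--Rotach formula \cite[Theorem 8.22.9]{Szego}, the integral of $\psi_l^2$ over $[x,x+1]$ is at least a constant times $l^{-1/2}$, uniformly in $|x|\le\sqrt l$ for large $l$. After convolution with the noise, the component $\sigma_1E_{l,l}$ makes both densities at least $n^{-o(1)}$ on $|y|\le2\sqrt M$. This region therefore contributes at most $n^{-1-c+o(1)}$.

For the other region, we use that for $u>0$,
\[
\int e^{uy}\psi_j(y)^2dy=e^{u^2/4}\sum_{i\le j}\binom ji\frac{(u^2/2)^i}{i!}\le e^{u^2/4+u\sqrt{2j}} .
\]
By Chernoff's bound, $\psi_j^2$ has mass at most $2e^{-M/3}$ on $|y|>2\sqrt M$ when $j<M$. This region contributes at most the integral of $|p_{\cL X}|$ over it, which is $O(Me^{-M/3})=o(1/n)$.

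Thus the squared Hellinger distance is $o(1/n)$. By Le Cam's two-point method, the minimax risk is at least a constant times $\sigma^2$. Let $\epsilon\to0$.

\paragraph{c) Part (iii).} Starting from a large integer $k_1$, put
\[
k_{\ell+1}=\lceil(1+5/\log k_\ell)k_\ell\rceil,\qquad q_\ell=\big\lceil2\pi\sqrt{\gamma/a}\;k_\ell^{1/2-s/4}\big\rceil .
\]
Let $\Lambda_\ell$, $T_i^\ell$, $O^\ell$ and $\mu_i^\ell$ be the objects of Lemma~\ref{comb} for $(k_\ell,q_\ell)$. Then $\Lambda_\ell\sim ak_\ell^{s/2}$. The intervals $O^\ell$ are pairwise disjoint and do not contain $0$. For $i=0,1$, let $I_i$ be the diagonal support with levels $\{0\}\cup\bigcup_\ell T_i^\ell$.

\emph{These supports are regular.} Let $x$ be carried by the levels of $I_i$ below $M$. Write $x=x^0+\sum_\ell x^\ell$, with $x^0$ carried by $O^0:=\{0\}$ and $x^\ell$ carried by $T_i^\ell$. By Lemma~\ref{comb}(a), if $k_1$ is large, at most a quarter of $\|Lx^\ell\|_1$ lies outside $O^\ell$. Hence
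\[
\|Lx\|_1\ge\frac12\sum_{\ell\ge0}\|Lx^\ell\|_1\ge e^{-(1/2+o(1))aM^{s/2}}\|x\|_1 .
\]
This gives $\log K_{I_i}(M)\le(1+o(1))aM^{s/2}$.

For the converse, take the last block $T_i^\ell$ that lies entirely below $M$, so that $k_\ell\sim M$. Apply Lemma~\ref{comb}(b) with step $2q_\ell$, hence with $\Lambda_\ell/4$, to the residues $i$ and $i+q_\ell$. The difference $x$ of the two probability vectors is carried by $T_i^\ell$. It satisfies $\|x\|_2^2\ge1/M$ and $\|Lx\|_2\le\|Lx\|_1\le e^{-(1/2-o(1))\Lambda_\ell}$, since the $\ell_1$ distance is at most twice the Hellinger distance. So $I_i$ is $(a,s)$-regular.

\emph{The risk on the union.} The upper bound now follows from (ii). For the lower bound, take the first $\ell$ with $4ak_\ell^{s/2}\ge(1+\epsilon)\log n$, and put
\[
\rho_i=(1-\sigma)E_{0,0}+\sigma\mu_i^\ell,\qquad \sigma=\exp\big\{-B\big(2k_\ell(1+1/\log k_\ell)\big)^{r/2}\big\}.
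\]
Then $\rho_i\in\mathcal R_{I_i}$ and $\|\rho_0-\rho_1\|_2^2\ge\sigma^2/(2k_\ell)$. By Lemma~\ref{comb}(b) and convexity of $H^2$,
\[
H^2(L\rho_0,L\rho_1)\le n^{-1-\epsilon+o(1)}.
\]
So the trace distance between the $n$-fold products of the attenuated states tends to $0$. For any measurement, the maximal risk is then at least a constant times $\sigma^2/k_\ell$. Since $k_\ell\sim(1+\epsilon)^{2/s}M(n^{1/4})$, letting $\epsilon\to0$ ends the proof. \hfill$\Box$

\section{Technical lemma}

For nonnegative vectors, $H(x,y)=\|\sqrt x-\sqrt y\|_2$ denotes the Hellinger distance.

\begin{lemma}\label{comb}
Let $0<s<2$ and $k\to\infty$. Let $q=q(k)$ be integers such that $\Lambda:=4\gamma\pi^2k/q^2\asymp k^{s/2}$. For each residue $i$ modulo $q$, put
\begin{gather*}
T_i=\{l\in\N:\ |l-k|\le k/\log k,\ l\equiv i\ (\mathrm{mod}\ q)\},\\
O=\{l\in\N:\ |l-\eta k|\le2\eta k/\log k\}.
\end{gather*}
The following statements hold uniformly in the residues.
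\begin{enumerate}
\item[(a)] Every $x$ carried by $T_i$ satisfies $\|x\|_1\le e^{(1/2+o(1))\Lambda}\|Lx\|_1$. The part of $\|Lx\|_1$ outside $O$ is $o(1)\|Lx\|_1$.
\item[(b)] There are probability vectors $\mu_i$ on $T_i$ with $H(L\mu_i,L\mu_{i'})\le e^{-(2-o(1))\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(\exp(-ck/\log^3k))$ for some $c>0$. It stays negligible after multiplication by $e^{O(\Lambda)}$, and in particular by any power of $k$.

(a) Let $y=Lx$. By Hoeffding's inequality, $\sum_{l\notin O}|y_l|$ is at most $\|x\|_1$ times a negligible quantity. For real $\omega$, the generating polynomials satisfy $x(z)=y(\zeta)$, where $z=\exp(\sqrt{-1}\,\omega)$ and $\zeta=1+(z-1)/\eta$. Moreover
\[
|\zeta|^2=1+\frac{1-\eta}{\eta^2}|z-1|^2\le\exp(4\gamma\omega^2/\eta).
\]
For $|\omega|\le\pi/q$, this gives $|\zeta|^l\le e^{(1/2+o(1))\Lambda}$ when $l\in O$, and $|\zeta|^l\le e^{\Lambda/\eta}$ when $l\le2k$. Since $T_i$ is a progression of step $q$, for $l\in T_i$ we have
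\[
x_l=\frac q{2\pi}\int_{-\pi/q}^{\pi/q}x(z)z^{-l}\,d\omega .
\]
So $\|x\|_1\le e^{(1/2+o(1))\Lambda}\|y\|_1$ plus a negligible multiple of $\|x\|_1$. This proves the first claim, and the second follows from it and the bound on $\sum_{l\notin O}|y_l|$.

(b) Let $\nu=\lceil k/\log k\rceil$ and $u=k/(k+\nu)$. Let $\lambda$ be the negative binomial law with generating function $((1-u)/(1-uz))^\nu$. The laws $\lambda$ and $L\lambda$ have means $k$ and $\eta k$, and each is the law of a sum of $\nu$ independent geometric variables with mean of order $\log k$. By Bernstein's inequality, $\lambda$ has negligible mass on $\{|l-k|>k/\log k\}$, and $L\lambda$ has negligible mass outside $O$.

Let $\lambda^{(i)}$ be $q\lambda$ restricted to $l\equiv i\pmod q$, so that $\lambda^{(i)}_l=\sum_{\zeta^q=1}\zeta^{l-i}\lambda_l$. Put $v=u(1-\eta)$. The image under $L$ of $(\zeta^l\lambda_l)_l$ has generating function $(1-u)^\nu(1-v\zeta-u\eta\zeta z)^{-\nu}$. Its $l$-th coefficient is
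\[
(L\lambda)_l\;\zeta^l\Big(\frac{1-v}{1-v\zeta}\Big)^{\nu+l},\qquad\text{where}\quad
\Big|\frac{1-v\zeta}{1-v}\Big|^2=1+\frac{v|1-\zeta|^2}{(1-v)^2}.
\]
The factor multiplying $(L\lambda)_l$ always has modulus at most $1$. We have $v\to1-\eta$, and $|1-\zeta|^2\ge(1-o(1))4\pi^2/q^2$ for $\zeta\ne1$. So for $\zeta\ne1$ and $l\in O$, its modulus is at most
\[
\exp\Big\{-(1-o(1))\,\frac{\eta k}2\cdot\frac{1-\eta}{\eta^2}\cdot\frac{4\pi^2}{q^2}\Big\}=e^{-(2-o(1))\Lambda}.
\]
Consequently $|(L\lambda^{(i)})_l-(L\lambda)_l|$ is at most $qe^{-(2-o(1))\Lambda}(L\lambda)_l$ on $O$, and at most $q(L\lambda)_l$ elsewhere. This gives
\[
H(L\lambda^{(i)},L\lambda)\le e^{-(2-o(1))\Lambda}.
\]
Let $\mu_i$ be $\lambda^{(i)}$ restricted to $T_i$ and normalized. The restriction is negligible in $\ell_1$, hence in Hellinger distance. The normalization at most doubles the Hellinger distance to the probability vector $L\lambda$. The triangle inequality ends the proof.
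\end{proof}

\begin{thebibliography}{99}
\bibitem{Leonhardt} U.~Leonhardt. \emph{Measuring the Quantum State of Light}. Cambridge University Press, 1997.
\bibitem{AGG} L.~M. Artiles, R.~D. Gill and M.~I. Gu\c t\u a. An invitation to quantum tomography. \emph{J. R. Stat. Soc. B} 67 (2005), 109--134.
\bibitem{ABM} J.-M. Aubry, C.~Butucea and K.~Meziani. State estimation in quantum homodyne tomography with noisy data. \emph{Inverse Problems} 25 (2009), 015003.
\bibitem{KHL} T.~Kiss, U.~Herzog and U.~Leonhardt. Compensation of losses in photodetection and in quantum-state measurements. \emph{Phys. Rev. A} 52 (1995), 2433--2435.
\bibitem{AMP} P.~Alquier, K.~Meziani and G.~Peyr\'e. Adaptive estimation of the density matrix in quantum homodyne tomography with noisy data. \emph{Inverse Problems} 29 (2013), 075017; arXiv:1301.7644.
\bibitem{BGA} C.~Butucea, M.~Gu\c t\u a and L.~Artiles. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. \emph{Ann. Statist.} 35 (2007), 465--494.
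\bibitem{LMP} K.~Lounici, K.~Meziani and G.~Peyr\'e. Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. \emph{Ann. Statist.} 46 (2018), 1318--1351.
\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81 (1994), 425--455.
\bibitem{Tsy} A.~B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. \emph{C. R. Acad. Sci. Paris S\'er. I} 330 (2000), 835--840.
\bibitem{CL} T.~T. Cai and M.~G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.} 33 (2005), 2311--2343.
\bibitem{DP} G.~M. D'Ariano and M.~G.~A. Paris. Adaptive quantum homodyne tomography. \emph{Phys. Rev. A} 60 (1999), 518--528.
\bibitem{Sen} A.~Sen. Learning sparse quantum states. arXiv:2609.12219.
\bibitem{Donoho} D.~L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23 (1992), 1309--1331.
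\bibitem{DN} L.~Demanet and N.~Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.
\bibitem{MC} V.~I. Morgenshtern and E.~J. Cand\`es. Super-resolution of positive sources: the discrete setup. \emph{SIAM J. Imaging Sci.} 9 (2016), 412--444.
\bibitem{DDP} Q.~Denoyelle, V.~Duval and G.~Peyr\'e. Support recovery for sparse deconvolution of positive measures. arXiv:1506.08264.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.} 27 (2009), 157--179.
\bibitem{Ost} D.~M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. In \emph{Conference on Learning Theory}, 2017.
\bibitem{CJ} T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38 (2010), 100--145.
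\bibitem{Szego} G.~Szeg\H o. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\end{thebibliography}

\end{document}
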